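# Optimal Spectral Loss Bounds for Multiple Kernel Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove a margin bound for multiple kernel learning (MKL) whose complexity is a sum of three terms: a margin term, a count of large eigenvalues, and a selection cost that involves only the top eigenvalue of each base kernel. The kernels may be unbounded and arbitrarily correlated, and no logarithmic factors are hidden. For convex combinations we prove a matching lower bound for every list of spectra whose largest eigenvalue is at least four times the squared margin. Up to a universal constant, the bound implies the known trace and operator norm bounds, and it can be polynomially smaller than all of them. A second bound adapts to the learned weights. It charges the effective dimension of the learned kernel plus a cost for the kernels active at the scale of the margin.

## 1 INTRODUCTION

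The generalization error of MKL has been studied since Lanckriet et al. (2004), mostly with the aim of pricing the choice among $p$ base kernels. For kernels bounded by $R^2$ and margin $\gamma$, Srebro and Ben-David (2006) obtained a complexity of $p+R^2/\gamma^2$, up to logarithmic factors. For convex combinations, Cortes et al. (2010) and Kakade et al. (2012) obtained $(R^2/\gamma^2)\ln p$. Hussain and Shawe-Taylor (2011, Theorem 8) stated an additive bound with complexity $\ln p+R^2/\gamma^2$. Its proof contains an error, and the correction by Hussain et al. (2011) is again multiplicative. Lower bounds for voting classifiers (Grønlund et al., 2019) show that the product cannot be avoided in general. Maurer et al. (2014) showed, however, that $\ln p$ need only multiply the largest eigenvalue of the kernel matrices, rather than their trace.

Finer spectral information has been used in two other settings. For one kernel, Sabato et al. (2013) bounded the estimation error through their margin-adapted dimension, with a logarithmic loss in the sample size. For MKL, Koltchinskii and Yuan (2010) and Kloft and Blanchard (2012) used eigenvalue decay to obtain fast rates for convex losses. The sharp forms of those rates involve conditions on the correlation between kernels. The recent tight margin bounds of Larsen and Schalburg (2025a,b) treat halfspaces and voting classifiers, and take the worst case over spectra.

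In this paper we determine how the MKL margin bound depends on the spectra of all the base kernels. The answer is additive and needs no correlation condition.

Section 2 summarizes the results and Section 3 fixes notation. Section 4 proves the main bound, Section 5 the bound for the learned kernel, and Section 6 the lower bound. Section 7 concludes.

## 2 OUR CONTRIBUTION

Let $K_j$ be the matrix of the $j$th base kernel on a sample of size $m$, and let $\lambda_{j1}\ge\lambda_{j2}\ge\cdots$ be the eigenvalues of $K_j/m$. For $\theta>0$ let
$$r_j(\theta)=\min\Big\{r\ge0:\sum_{l>r}\lambda_{jl}\le\theta\Big\}$$
be the number of eigenvalues that must be removed to bring the trace down to $\theta$. With the convention $e^{-\theta/0}=0$, define
$$\Psi_\gamma(\boldsymbol\lambda)=\inf_{\theta>0}\Big\{\frac{\theta}{\gamma^2}+\sum_{j=1}^p r_j(\theta)+\sum_{j=1}^p e^{-\theta/\lambda_{j1}}\Big\}.\tag{1}$$
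We show that the estimation error for convex combinations is $\mathcal O(\sqrt{\Psi_\gamma/m})$ (Theorem 4). We also show that this order cannot be improved from knowledge of the spectra, by any analysis or any learning algorithm (Theorem 7).

For example, if $\lambda_{jl}=l^{-2}$ and $p\le1/\gamma^2$, the margin bounds for MKL quoted above have complexity at least of order $1/\gamma^2$, whereas $\Psi_\gamma=\mathcal O(\sqrt p/\gamma)$.

Theorem 4 covers every set of nonnegative kernel weights. Theorem 6 holds for all weights and margins simultaneously, with estimation error
$$\mathcal O\Big(\sqrt{\big(d+s\ln(e+p/s)\big)/m}\Big).$$
Here $d$ is the effective dimension of the learned kernel and $s=\sum_j\min\{1,\eta_j\lambda_{j1}/\gamma^2\}$ for learned weights $\eta$. Both are evaluated with the help of unlabeled data.

## 3 PRELIMINARIES

Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$ be drawn iid from a distribution on $\mathcal X\times\{-1,+1\}$. Put
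$$\mathrm{err}(f)=\Pr(yf(x)\le0),\qquad \mathrm{err}^\gamma(f)=\Pr(yf(x)<\gamma),$$
and let $\widehat{\mathrm{err}}^\gamma(f)$ be the empirical version of the latter. The ramp $\varphi(t)=\min\{1,\max\{0,1-t\}\}$ satisfies $\mathbb I(t\le0)\le\varphi(t)\le\mathbb I(t<1)$. It acts on vectors coordinatewise.

Let $\kappa_1,\dots,\kappa_p$ be positive semidefinite kernels. For $\eta\in[0,\infty)^p$, let $\mathcal F_\eta$ be the unit ball of the reproducing kernel Hilbert space of $\kappa^\eta=\sum_j\eta_j\kappa_j$. For a nonempty set $\Lambda$ of weights, let $\mathcal F_\Lambda=\bigcup_{\eta\in\Lambda}\mathcal F_\eta$. The simplex $\Lambda_{\rm con}$ gives the class $\mathcal F_{\rm con}$, which is the convex hull of the unit balls of the base kernels.

Throughout, $C$ and $c$ denote positive universal constants, $\ln_+=\max\{\ln,0\}$, and suprema are assumed measurable. For a positive semidefinite matrix $A$, the *effective dimension* (Zhang, 2005) is $\mathrm{df}(A)=\mathrm{tr}\,A(I+A)^{-1}$. It is monotone and concave in $A$.

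**Definition 1.** *Let $A_j=K_j/(\gamma^2m)$ and $A^\eta=\sum_j\eta_jA_j$. For $\pi\in(0,1]^p$ put*
$$d(\eta)=\mathrm{df}(A^\eta),\qquad s_j=s_j(\eta)=\min\{1,\eta_j\|A_j\|\},$$
$$S_\pi(\eta)=\sum_{j=1}^p\Big(\pi_j+s_j\ln_+\frac{s_j}{\pi_j}\Big),\qquad D(\Lambda)=\inf_\pi\sup_{\eta\in\Lambda}\big\{d(\eta)+S_\pi(\eta)\big\}.$$

Since $s\ln(s/\pi)\ge s-\pi$, we have $\sum_js_j\le S_\pi(\eta)$.

We say that a list of spectra is *dominated* by $\boldsymbol\lambda$ if, for each kernel, its top eigenvalue and all its tail sums are at most those of $\boldsymbol\lambda$. The function $\Psi_\gamma$ is monotone under domination. Rescaling $\theta$ shows that
$$\Psi_\gamma(\boldsymbol\lambda)\le\Psi_\gamma(a\boldsymbol\lambda)=\Psi_{\gamma/\sqrt a}(\boldsymbol\lambda)\le a\,\Psi_\gamma(\boldsymbol\lambda)\qquad(a\ge1).\tag{2}$$

**Definition 2.** *For $T\subset\mathbb R^m$, let $G(T)=\mathbb E\sup_{t\in T}\langle g,t\rangle$, where $g$ is standard Gaussian. Let $\hat R_m(T)=\frac2m\mathbb E\sup_{t\in T}\langle\sigma,t\rangle$, where $\sigma$ is a vector of independent uniform signs.*

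We use the following standard facts (Boucheron et al., 2013; Vershynin, 2018).

* **Comparison.** $\hat R_m(T)\le4G(T)/m$.
* **Concentration.** If $F$ is $L$-Lipschitz, then $\mathbb Ee^{\beta(F(g)-\mathbb EF)}\le e^{\beta^2L^2/2}$ and $\Pr(F(g)>\mathbb EF+u)\le e^{-u^2/(2L^2)}$.
* **Sudakov minoration.** A bounded set $V$ can be split into $N$ sets of diameter at most $2\epsilon$, where $\epsilon\sqrt{\ln N}\le CG(V)$.
* **Dudley's bound.** If a family of subsets $Y\subset\{1,\dots,m\}$ has VC dimension at most $h$, then $\mathbb E\sup_Y\sum_{i\in Y}a_ig_i\le C\sqrt h\,\|a\|_2$ for all $a\in\mathbb R^m$.

## 4 ADDITIVE SPECTRAL BOUND FOR MKL

The usual route removes the ramp by contraction and then bounds the complexity of $\mathcal F_{\rm con}$. That route cannot go below the largest trace, so we work with the loss class itself. We start from two known results.

**Theorem 1** (Bartlett and Mendelson, 2002; in this form, Mohri et al., 2018, Theorem 3.3). *Let $\mathcal L$ be a class of $[0,1]$-valued functions and let $T$ be its set of value vectors on an iid $m$-sample. With probability at least $1-\delta$, every $\ell\in\mathcal L$ satisfies*
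$$\mathbb E\ell\le\frac1m\sum_i\ell(z_i)+\hat R_m(T)+3\sqrt{\frac{\ln(2/\delta)}{2m}}.$$

**Theorem 2** (Maurer, 2016, Theorem 2). *Let $V\subset\mathbb R^m$ be finite, let $v_0\in V$, and let $\mathcal M$ be a finite class of 1-Lipschitz maps $V\to\mathbb R^m$. Put*
$$Q=\sup_{v\ne v'}\frac{\mathbb E\sup_{F\in\mathcal M}\langle g,F(v)-F(v')\rangle}{\|v-v'\|_2}.$$
*Then $G(\mathcal M(V))\le C\,G(V)+C\,\mathrm{diam}(V)\,Q+G(\mathcal M(v_0))$.*

The theorem extends to the infinite sets used below by taking suprema over finite subsets.

Our first lemma is a weighted form of the union inequality used by Hussain et al. (2011) and Maurer et al. (2014).

**Lemma 1.** *Let $T\subset[0,1]^m$ and let $T_\omega$ be a random subset of $T$ taking finitely many values. Suppose that $\Pr(t\in T_\omega)\ge e^{-a}$ for every $t\in T$, and that $G(T_\omega)\le b$ whenever $T_\omega$ is nonempty. Then $G(T)\le b+\sqrt{2ma}$.*

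*Proof.* For $\beta>0$ and every $g$,
$$\sup_{t\in T}e^{\beta\langle g,t\rangle}\le e^a\,\mathbb E_\omega\sup_{t\in T_\omega}e^{\beta\langle g,t\rangle},$$
where empty sets contribute zero. The map $g\mapsto\sup_{T_\omega}\langle g,t\rangle$ is $\sqrt m$-Lipschitz. Jensen's inequality and concentration give $\beta G(T)\le a+\beta b+\beta^2m/2$. Optimize over $\beta$. □

Sabato et al. (2013) split a linear class into a low-dimensional part and a part of small norm. The next lemma combines two such parts without a logarithmic loss.

**Lemma 2.** *If $U\subset\mathbb R^m$ is a subspace of dimension $h$ and $V\subset\mathbb R^m$ is bounded, then*
$$G(\varphi(U+V))\le C\big(\sqrt{mh}+G(V)\big).$$

*Proof.* For any $b\in\mathbb R^m$, the sets $\{i:u_i\le b_i\}$, $u\in U$, have VC dimension at most $h$. Hence, for all $a,b\in\mathbb R^m$,
$$\mathbb E\sup_{u\in U}\sum_ig_ia_i\,\mathbb I(u_i\le b_i)\le C\sqrt h\,\|a\|_2.\tag{3}$$
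Consider the 1-Lipschitz maps $F_u(v)=\varphi(u+v)$, $u\in U$. Since $\varphi(t)=\int_0^1\mathbb I(t\le b)\,db$, (3) gives $G(\{F_u(v_0):u\in U\})\le C\sqrt{mh}$. With $a=v-v'$, the $i$th coordinate of $F_u(v)-F_u(v')$ is
$$a_i\int_0^1\big[\mathbb I(u_i+v_i'+\tau a_i\le0)-\mathbb I(u_i+v_i'+\tau a_i\le1)\big]\,d\tau .$$
So (3) also gives $Q\le C\sqrt h$.

Split $V$ into $N$ sets $V'$ of diameter at most $2\sqrt m$, with $\sqrt{m\ln N}\le CG(V)$. By Theorem 2, each satisfies $G(\varphi(U+V'))\le C(\sqrt{mh}+G(V))$. Apply Lemma 1 to a uniformly chosen $V'$. □

The main difficulty is that the right subspace depends on $\eta$. For a subspace $U$, let $P_U^\perp$ be the projection onto its orthogonal complement, and put
$$\rho(U,A)=\dim U+\mathrm{tr}(P_U^\perp A).$$
For positive semidefinite matrices, $\rho(U+U',A+A')\le\rho(U,A)+\rho(U',A')$. Call $H(\eta)=\{j:s_j(\eta)=1\}$ the set of *heavy* kernels, and call the others *light*.

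We construct one random subspace that suits every $\eta$ with probability only exponentially small in its complexity. Light kernels are sampled in the manner of Maurey and of Schapire et al. (1998), with a leave-one-out step similar to that of Cohen et al. (2015). For heavy kernels we use a determinantal identity (Dereziński et al., 2020, Lemma 5), reproved below. The useful observation is that conditioning on the number of columns taken from each kernel removes all dependence on $\eta$.

**Lemma 3.** *Fix nonzero positive semidefinite $A_1,\dots,A_p$, a vector $\pi\in(0,1]^p$ and an integer $n\ge1$. There is a random pair $(H,U)$, taking finitely many values, such that every $\eta$ with $d(\eta)\le n$ and $S_\pi(\eta)\le n$ satisfies*
$$\Pr\big(H=H(\eta)\text{ and }\rho(U,A^\eta)\le18n\big)\ge e^{-20n}.$$

*Proof.* **Construction.** Draw two independent sets $H,J\subset\{1,\dots,p\}$. Each contains $j$ with probability $\pi_j/(1+\pi_j)$, independently over $j$. Put $N_j=A_j/\|A_j\|$ and $N_J=\sum_{j\in J}N_j$. Let $U_J$ be the span of the eigenvectors of $N_J$ with eigenvalue at least 1.

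Write each $A_j$ as a finite sum of matrices $a_ia_i^\top$, and let $j(i)$ be the kernel that owns column $a_i$. For a set $Y$ of columns owned by kernels in $H$, let $W_Y$ be their span and $\mathrm{vol}^2(Y)$ their Gram determinant, with $\mathrm{vol}^2(\emptyset)=1$. Let $\nu(Y)\in\mathbb N^H$ count the columns of $Y$ from each kernel.

Given $H$, draw $\nu$ uniformly among the count vectors of linearly independent sets with at most $2n$ columns. Then draw $Y$ with $\nu(Y)=\nu$, with probability proportional to $\mathrm{vol}^2(Y)$. Set $U=U_J+W_Y$.

Now fix $\eta$ as in the statement. Write $A^\eta=A_{\rm h}+A_{\rm l}$ for its heavy and light parts. Each has effective dimension at most $n$. Also $|H(\eta)|\le n$, and
$$\Pr(H=H(\eta))\ge e^{-\sum_j\pi_j}\prod_{j\in H(\eta)}\pi_j\ge e^{-S_\pi(\eta)}\ge e^{-n}.\tag{4}$$

**Light kernels.** Let $\Pr_\eta$ be the auxiliary law under which $J$ contains each light $j$ independently with probability $s_j$, and contains no heavy $j$. Then $\mathbb E_\eta N_J=A_{\rm l}$, so concavity gives $\mathbb E_\eta\,\mathrm{df}(N_J)\le n$. Since $N_j\preceq I$, we have $I+N_{J\cup\{j\}}\preceq2(I+N_J)$. Therefore
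$$\begin{aligned}\mathbb E_\eta\,\mathrm{tr}\big(A_{\rm l}(I+N_J)^{-1}\big)&\le2\sum_{j\text{ light}}s_j\,\mathbb E_\eta\,\mathrm{tr}\big(N_j(I+N_{J\cup\{j\}})^{-1}\big)\\&=2\,\mathbb E_\eta\sum_{j\in J}\mathrm{tr}\big(N_j(I+N_J)^{-1}\big)\le2n.\end{aligned}$$
The equality holds because $J\cup\{j\}$ is independent of the event $j\in J$. As $\dim U_J\le2\,\mathrm{df}(N_J)$ and $P_{U_J}^\perp\preceq2(I+N_J)^{-1}$, we obtain $\mathbb E_\eta\,\rho(U_J,A_{\rm l})\le6n$.

The cost $\chi(J)=\sum_{j\in J}\ln_+(s_j/\pi_j)$ has $\mathbb E_\eta\chi\le n$. By Markov's inequality, $\rho(U_J,A_{\rm l})+\chi(J)\le14n$ with $\Pr_\eta$-probability at least $1/2$. Every $J_0$ in the support of $\Pr_\eta$ satisfies
$$\Pr(J=J_0)\ge e^{-n}\prod_{j\in J_0}\pi_j\ge e^{-n-\chi(J_0)}\,{\Pr}_\eta(J=J_0).$$
Summing over the good sets gives
$$\Pr\big(\rho(U_J,A_{\rm l})\le14n\big)\ge\tfrac12e^{-15n}.\tag{5}$$

**Heavy kernels.** Condition on $H=H(\eta)$. Consider the auxiliary law on all column sets $Y$ that is proportional to
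$$w(Y)=\mathrm{vol}^2(Y)\prod_{i\in Y}\eta_{j(i)}.$$
The Cauchy–Binet formula gives $\sum_Yw(Y)t^{|Y|}=\det(I+tA_{\rm h})$. Differentiating the logarithm at $t=1$ shows that the mean of $|Y|$ is $\mathrm{df}(A_{\rm h})$. The base-times-height formula for volumes gives
$$w(Y)\,\mathrm{tr}(P_{W_Y}^\perp A_{\rm h})=\sum_{i\notin Y}w(Y\cup\{i\}).$$
Summing over $Y$ shows that $\mathrm{tr}(P_{W_Y}^\perp A_{\rm h})$ has the same mean as $|Y|$. Thus $\rho(W_Y,A_{\rm h})$ has mean at most $2n$.

Hence there is a count vector $\nu$ given which the conditional mean is at most $2n$. Its entries sum to $\dim W_Y$, and so to at most $2n$. Given $\nu$, the product of the weights $\eta_{j(i)}$ is constant, so the auxiliary conditional law is the one in our construction. The construction chooses among at most $\binom{2n+|H|}{|H|}\le2^{3n}$ count vectors. Markov's inequality now gives
$$\Pr\big(\rho(W_Y,A_{\rm h})\le4n\mid H=H(\eta)\big)\ge2^{-3n-1}.\tag{6}$$
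Since $J$ is independent of $(H,Y)$, we may multiply (4), (5) and (6). The product is at least $e^{-20n}$, and subadditivity of $\rho$ finishes the proof. □

We can now bound the complexity of the loss class.

**Theorem 3.** *For any sample, any $\gamma>0$ and any $\Lambda$, the set $T=\{(\varphi(y_if(x_i)/\gamma))_{i\le m}:f\in\mathcal F_\Lambda\}$ satisfies*
$$G(T)\le C\sqrt{m\,(D(\Lambda)+1)}.$$

*Proof.* Discard any zero matrices $A_j$. Conjugating all $A_j$ by $\mathrm{diag}(y)$ leaves $D(\Lambda)$ unchanged, so we may assume that all labels are $+1$. With $B$ the Euclidean unit ball,
$$T=\bigcup_{\eta\in\Lambda}\varphi\big(\sqrt m\,(A^\eta)^{1/2}B\big).$$
Let $n=\lfloor D(\Lambda)\rfloor+1$, and choose $\pi$ with $d+S_\pi\le n$ on $\Lambda$.

Draw $(H,U)$ from Lemma 3. Put $P=P_U^\perp$ and $t_j=\mathrm{tr}(PA_j)$. Then draw $\mu\in\mathbb N^H$ uniformly subject to $\sum_j\mu_j\le19n$. For $\omega=(H,U,\mu)$ define
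$$\Lambda_\omega=\{\eta\in\Lambda:\ H(\eta)=H,\ \ \rho(U,A^\eta)\le18n,\ \ \eta_jt_j\le\mu_j\text{ for all }j\in H\}.$$
If $\eta$ meets the first two conditions, then $\mu_j=\lceil\eta_jt_j\rceil$ is one of at most $2^{20n}$ admissible choices. Thus every $\eta\in\Lambda$ lies in $\Lambda_\omega$ with probability at least $e^{-34n}$.

Fix $\omega$ with $\Lambda_\omega$ nonempty. The corresponding part $T_\omega$ of $T$ lies in $\varphi(U+V)$, where $V=\bigcup_{\eta\in\Lambda_\omega}\sqrt m\,P(A^\eta)^{1/2}B$. With $Z_j=g^\top PA_jPg$, Jensen's inequality gives
$$G(V)^2\le m\,\mathbb E\sup_{\eta\in\Lambda_\omega}\sum_j\eta_jZ_j.\tag{7}$$
Note that $\mathbb EZ_j=t_j$. The heavy terms are at most $\sum_{j\in H,\,t_j>0}\mu_jZ_j/t_j$, whose mean is at most $19n$.

For the light terms put $\xi_j=(\sqrt{Z_j}-\sqrt{t_j})_+^2/(2\|A_j\|)$. The function $\sqrt{Z_j}$ of $g$ is $\|A_j\|^{1/2}$-Lipschitz with mean at most $\sqrt{t_j}$. Hence $\Pr(\xi_j>u)\le e^{-u}$ and $\mathbb Ee^{\xi_j/2}\le2$. Young's inequality $su\le s\ln_+(s/\pi)+\pi e^u$ gives, for light $j$,
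$$\eta_jZ_j\le2\eta_jt_j+4s_j\xi_j\le2\eta_jt_j+8s_j\ln_+(s_j/\pi_j)+8\pi_je^{\xi_j/2}.$$
The only random term on the right does not involve $\eta$. The light terms therefore contribute at most $36n+16n$ to the expectation in (7), and $G(V)^2\le71mn$.

Since $\dim U\le18n$, Lemma 2 gives $G(T_\omega)\le C\sqrt{mn}$. Lemma 1 with $a=34n$ completes the proof. □

Our main generalization bound follows.

**Theorem 4.** *Fix any base kernels, a weight set $\Lambda\subset[0,\infty)^p$, $\gamma>0$ and $\delta\in(0,1)$. With probability at least $1-\delta$, every $f\in\mathcal F_\Lambda$ satisfies*
$$\mathrm{err}(f)\le\widehat{\mathrm{err}}^\gamma(f)+C\sqrt{\frac{D(\Lambda)+\ln(2/\delta)}{m}}.$$
*Moreover $D(\Lambda_{\rm con})\le2\Psi_\gamma(\boldsymbol\lambda)$. Hence, with probability at least $1-\delta$, every $f\in\mathcal F_{\rm con}$ satisfies*
$$\mathrm{err}(f)\le\widehat{\mathrm{err}}^\gamma(f)+C\sqrt{\frac{\Psi_\gamma(\boldsymbol\lambda)+\ln(2/\delta)}{m}}.$$

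*Proof.* The first inequality follows from Theorems 1 and 3, applied to the losses $\varphi(yf(x)/\gamma)$.

Now fix $\theta>0$ and $\eta\in\Lambda_{\rm con}$. Separate the top $r_j(\theta)$ eigendirections of each $A_j$. This writes $A^\eta=M+M'$ with $M,M'\succeq0$, $\mathrm{rank}\,M\le\sum_jr_j(\theta)$ and $\mathrm{tr}\,M'\le\theta/\gamma^2$. Therefore
$$d(\eta)\le\mathrm{tr}\,M(I+M)^{-1}+\mathrm{tr}\,M'\le\sum_jr_j(\theta)+\theta/\gamma^2.$$
Take $\pi_j=e^{-\theta/\lambda_{j1}}$, letting $\pi_j\to0$ if $\lambda_{j1}=0$. Then $s_j\ln_+(s_j/\pi_j)\le s_j\theta/\lambda_{j1}\le\eta_j\theta/\gamma^2$. Thus $S_\pi(\eta)\le\sum_je^{-\theta/\lambda_{j1}}+\theta/\gamma^2$. Add the two estimates and take the infimum over $\theta$. □

The closest earlier bound is the following refinement of those of Cortes et al. (2010) and Hussain et al. (2011).

**Theorem 5** (Maurer et al., 2014). *Let $p\ge4$, $\tau=\max_j\mathrm{tr}(K_j)/m$ and $\lambda_*=\max_j\lambda_{j1}$. The empirical Rademacher complexity of $\mathcal F_{\rm con}$ is at most $2\sqrt{\tau/m}+8\sqrt{\lambda_*\ln p/m}$.*

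This gives a margin bound with complexity $(\tau+\lambda_*\ln p)/\gamma^2$. Particular choices of $\theta$ in (1) recover it and the other earlier orders.

* The choice $\theta=\tau+\lambda_*\ln p$ gives $\Psi_\gamma\le1+(\tau+\lambda_*\ln p)/\gamma^2$.
* With $k=\tau/\gamma^2$, the choice $\theta=\tau\ln(e+p/k)$ gives $\Psi_\gamma\le2k\ln(e+p/k)\le2(k+p)$. This is the order of Srebro and Ben-David (2006) for convex combinations, without their logarithms.
* For $p=1$ we get $\Psi_\gamma\le1+\min_r\{r+\gamma^{-2}\sum_{l>r}\lambda_{1l}\}$. This is an empirical form of the bound of Sabato et al. (2013), without its logarithm of $m$.

Table 1 shows larger gains. No analysis that passes through the Rademacher complexity of $\mathcal F_{\rm con}$ divided by $\gamma$ can obtain them, because that complexity is at least $c\sqrt{\tau/m}$ by the Khintchine–Kahane inequality.

| $\lambda_{jl}$ | Range of $p$ | Theorem 5 | Upper bound on $\Psi_\gamma$ | Choice of $\theta$ |
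|---|---|---|---|---|
| $l^{-2}$ | $4\le p\le\gamma^{-2}$ | $\gamma^{-2}\ln p$ | $\sqrt p/\gamma$ | $\gamma\sqrt p$ |
| $2^{-l}/j$ | $p\ge4$ | $\gamma^{-2}\ln p$ | $1/\gamma$ | $\gamma$ |
| $2^{-j-l}$ | $p\ge4$ | $\gamma^{-2}\ln p$ | $\ln^2(1/\gamma)$ | $\gamma^2$ |

*Table 1: Orders of the complexity term for $\gamma\le1/2$. The bound of Srebro and Ben-David (2006) is at least of order $p+\gamma^{-2}$ in each row.*

## 5 MARGIN BOUND FOR THE LEARNED KERNEL

Hussain and Shawe-Taylor (2011, Theorem 2) also gave a bound for solutions with $q$ nonzero weights, with complexity $q\ln(ep/q)+R^2/\gamma^2$ up to further logarithmic factors. For voting classifiers, Koltchinskii and Panchenko (2005) obtained bounds that adapt to the decay of the weights. We now adapt to the weights and the spectra together.

Weights chosen after seeing the data could favor kernels that vanish on the training inputs and are large elsewhere. We therefore add an independent unlabeled $m$-sample $\mathbf x'$. Compute $d(\eta)$ and $s_j(\eta)$ as in Definition 1 on all $2m$ inputs, and put $s=\sum_js_j$. Define
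$$D^+(\eta,\gamma)=d(\eta)+\sum_js_j\ln\Big(e+\frac{ps_j}{s}\Big)\le d(\eta)+s\ln\Big(e+\frac ps\Big),$$
with value zero if $s=0$.

**Theorem 6.** *Fix any base kernels and $\delta\in(0,1)$. With probability at least $1-\delta$ over $\mathbf z$, simultaneously for all $\eta\in[0,\infty)^p$, $\gamma>0$ and $f\in\mathcal F_\eta$,*
$$\mathrm{err}(f)\le\widehat{\mathrm{err}}^\gamma(f)+C\sqrt{\frac{\mathbb E_{\mathbf x'}D^+(\eta,\gamma)+\ln(2/\delta)}{m}}.$$

*Proof.* Replacing $(\eta,f)$ by $(\eta/\gamma^2,f/\gamma)$ reduces the claim to $\gamma=1$. Put $\ell_f(z)=\varphi(yf(x))$. Give $\mathbf x'$ its true labels, obtaining $\mathbf z'$, and condition on the unordered pairs $\{z_i,z_i'\}$. This fixes the sets $\Lambda_n=\{\eta:D^+\le n\}$ for integers $n\ge1$.

On $\Lambda_n$ we have $s\le\min\{n,p\}$. The choice $\pi_j=\min\{1,n/p\}\ge s/p$ therefore shows that $D(\Lambda_n)\le2n$ on the pooled sample. Let
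$$X_n=\sup_{f\in\mathcal F_{\Lambda_n}}\frac1m\sum_i\big(\ell_f(z_i')-\ell_f(z_i)\big).$$
The order within each pair is an independent uniform sign, and coordinate projections do not increase $G$. Hence Theorem 3 bounds the conditional mean of $X_n$ by $C\sqrt{n/m}$.

Swapping one pair changes $X_n$ by at most $2/m$. Apply McDiarmid's inequality with failure probability $2^{-n-1}\delta$, and sum over $n$. With probability at least $1-\delta/2$, all $\eta$ and $f\in\mathcal F_\eta$ satisfy
$$\frac1m\sum_i\big(\ell_f(z_i')-\ell_f(z_i)\big)\le C_0\sqrt{\frac{D^++\ln(2/\delta)}m},\tag{8}$$
where $C_0$ is universal.

Suppose that $\mathbf z$ admits a pair $(\eta,f)$ with
$$\mathbb E\ell_f-\frac1m\sum_i\ell_f(z_i)>\frac1{\sqrt m}+C_0\sqrt{\frac{4\mathbb E_{\mathbf x'}D^++\ln(2/\delta)}m}.$$
Fix that pair. By Markov's and Chebyshev's inequalities, with probability at least $1/2$ over $\mathbf z'$ we have both $D^+\le4\mathbb E_{\mathbf x'}D^+$ and $\frac1m\sum_i\ell_f(z_i')\ge\mathbb E\ell_f-1/\sqrt m$. In that event (8) fails. Such samples $\mathbf z$ therefore have probability at most $\delta$. □

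If $(\eta,\gamma,f)$ is learned from $\mathbf z$ alone, then (8) and Hoeffding's inequality give the same bound with the observed $D^+$ in place of its expectation.

For a convex combination of $q$ kernels bounded by $R^2$, we have $d(\eta)\le R^2/\gamma^2$ and $s\le q'=\min\{q,R^2/\gamma^2\}$. The complexity is then at most $R^2/\gamma^2+q'\ln(e+p/q')$. This removes the extra logarithms from the sparse bound of Hussain and Shawe-Taylor for nonnegative weights, and remains useful when no weight is zero.

## 6 MATCHING LOWER BOUND FOR MKL

In this section a *list of spectra* consists of $p$ nonincreasing nonnegative sequences, each with finitely many nonzero terms. A *design* is a finite input space, a distribution on it, and $p$ kernels. Its spectra are the eigenvalues of the integral operators of the kernels.

**Definition 3.** *A design is $\epsilon$-hard at sample size $m$ if both of the following hold.*

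1. *When labels are independent fair coins, with probability at least $1/16$ some $f\in\mathcal F_{\rm con}$ has $\mathrm{err}(f)-\widehat{\mathrm{err}}^\gamma(f)\ge\epsilon$.*
2. *For every learning algorithm there is a conditional law of the labels under which its output $\hat f$ has $\mathbb E\,\mathrm{err}(\hat f)-\inf_{f\in\mathcal F_{\rm con}}\mathrm{err}^\gamma(f)\ge\epsilon$.*

The next lemma is the classical shattering argument, with unequal masses.

**Lemma 4.** *Suppose that the input space is partitioned into cells of masses $q_i>0$, and that $\mathcal F_{\rm con}$ contains every function equal to a constant $\pm\gamma$ on each cell. Put $\Sigma=\sum_i\sqrt{q_i}$. The design is $\Sigma/(16\sqrt m)$-hard for all $m\ge1/\min_iq_i$.*

*Proof.* Under fair labels, let $X_i$ be the sum of the training labels in cell $i$, and put $X=\sum_i|X_i|$. The function that follows the majority in each cell has gap $X/(2m)$. We have $\mathbb EX_i^2=mq_i$ and $\mathbb EX_i^4\le4(mq_i)^2$. Hölder's inequality gives $\mathbb EX\ge\sqrt m\,\Sigma/2$, and Minkowski's gives $\mathbb EX^2\le m\Sigma^2$. By the Paley–Zygmund inequality, $X\ge\sqrt m\,\Sigma/4$ with probability at least $1/16$.

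For the second property we use Assouad's method. Choose uniform signs $\sigma_i$, and let the label in cell $i$ have mean $\sigma_i\beta_i$, where $\beta_i=1/(4\sqrt{mq_i})\le1/4$. The function equal to $\gamma\sigma_i$ on cell $i$ has margin error equal to the Bayes risk. Flipping $\sigma_i$ changes the law of the sample by Kullback–Leibler divergence
$$mq_i\beta_i\ln\frac{1+\beta_i}{1-\beta_i}\le\frac16,$$
and hence by total variation less than $1/2$. At each point of cell $i$, any algorithm therefore misses $\sigma_i$ with probability at least $1/4$. Its average excess risk is at least $\sum_iq_i\beta_i/4=\Sigma/(16\sqrt m)$. □

To realize the selection cost we use a random embedding of Kashin type. Related constructions for voting classifiers appear in Grønlund et al. (2019) and Alon et al. (2021).

**Lemma 5.** *For integers $k,b\ge1$ there is a list of $100k2^b$ vectors in $\{\pm1\}^{k\times b}$ whose convex hull contains $(2\sqrt k)^{-1}[-1,1]^{k\times b}$.*

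*Proof.* Draw $N=100k$ independent uniform vectors $u_t\in\{\pm1\}^k$. Khintchine's inequality gives $\mathbb E|\langle u_t,a\rangle|\ge\|a\|_2/\sqrt2$. Symmetrization and contraction give
$$\mathbb E\sup_{\|a\|_2\le1}\Big(\mathbb E|\langle u_1,a\rangle|-\frac1N\sum_t|\langle u_t,a\rangle|\Big)\le2\sqrt{k/N}=\frac15 .$$
So some realization has $\frac1N\sum_t|\langle u_t,a\rangle|\ge\|a\|_2/2$ for all $a$.

Take the vectors $u_tv^\top$ with $v\in\{\pm1\}^b$. For any $\alpha\in\mathbb R^{k\times b}$ with columns $\alpha_i$,
$$\max_{t,v}\langle\alpha,u_tv^\top\rangle=\max_t\sum_i|\langle u_t,\alpha_i\rangle|\ge\frac12\sum_i\|\alpha_i\|_2\ge\frac{\|\alpha\|_1}{2\sqrt k}.$$
This inequality between support functions proves the inclusion. □

The next lemma identifies the two ways in which $\Psi$ can be large.

**Lemma 6.** *Suppose that $\theta=\Psi_1(\boldsymbol\lambda)/36\ge1$. Then at least one of the following holds.*

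*(A) $\sum_jr_j(\theta)\ge\theta$.*

*(B) Some top eigenvalue $\lambda\in(0,\theta]$ has the following property. With $k=\lceil\lambda\rceil$ and $b=\lceil\theta/\lambda\rceil$, at least $100k2^b$ kernels have $\lambda_{j1}\ge\lambda$.*

*Proof.* Suppose that (A) fails. Evaluating (1) at $12\theta$ gives $\sum_je^{-12\theta/\lambda_{j1}}>12\theta$. Order the kernels by decreasing $\lambda_{j1}$. Since $\sum_{t\ge1}\min\{1,(6\theta/t)^2\}\le12\theta$, some $t$ has $e^{-12\theta/\lambda_{t1}}>\min\{1,(6\theta/t)^2\}$. With $\lambda=\lambda_{t1}$, this means that $t>6\theta e^{6\theta/\lambda}$.

If $\lambda>\theta$, then $r_j(\theta)\ge1$ for all $j\le t$, and (A) would hold. So $\lambda\le\theta$, and
$$100k2^b\le400\,\theta\,2^{\theta/\lambda}\le6\theta e^{6\theta/\lambda}<t.\qquad\square$$

**Theorem 7.** *Let $\boldsymbol\lambda$ be any list of spectra, let $\gamma>0$, and put $\Psi=\Psi_\gamma(\boldsymbol\lambda)$.*

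*(a) If $\max_j\lambda_{j1}\ge4\gamma^2$, there is a design with spectra exactly $\boldsymbol\lambda$ that is $c\sqrt{\Psi/m}$-hard for all sufficiently large $m$. On this design, the empirical value of $\Psi_\gamma$ is at most $2\Psi$ with probability tending to one.*

*(b) If $\min_j\lambda_{j1}\ge8\gamma^2$, there is a design with spectra dominated by $\boldsymbol\lambda$ that is $c\sqrt{\Psi/m}$-hard for all $m\ge C\Psi$. On this design, $D(\Lambda_{\rm con})\le C\Psi$ for every sample.*

The hypothesis in (a) is mild. If all $\lambda_{j1}\le\gamma^2/2$, then every $f\in\mathcal F_{\rm con}$ has $\mathbb Ef^2\le\gamma^2/2$, and so has margin error at least $1/2$.

*Proof of (a).* Rescale so that $\gamma=1$. Set aside one eigenvalue $\lambda_*\ge4$, and let $\boldsymbol\lambda'$ be the remaining list. Then $\Psi_1(\boldsymbol\lambda')\ge\Psi-2$. Put $\theta=\Psi_1(\boldsymbol\lambda')/36$.

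If $\theta<1$, let $\mathcal X_1$ be empty. Otherwise we use some eigenvalues of $\boldsymbol\lambda'$ to build kernels on a set $\mathcal X_1$ with three properties:

* its total mass is at most $1/4$;
* its point masses satisfy $\sum_i\sqrt{q_i}\ge\sqrt\theta/4$;
* every sign function on $\mathcal X_1$, extended by zero, lies in $\frac12\mathcal F_{\rm con}$.

Apply Lemma 6 to $\boldsymbol\lambda'$, and write $r_j'$ for its counts.

*Case (A).* Choose integers $0\le n_j\le r_j'(\theta)$ with sum $N=\lceil\theta\rceil$. Put $\eta_j=n_j/N$ and $a_{jl}=\min\{1,\eta_j\lambda'_{jl}\}$. If $n_j\ge1$, then either $a_{jl}=1$ for all $l\le n_j$, or
$$\sum_la_{jl}\ge\eta_j\sum_{l\ge n_j}\lambda_{jl}'\ge\eta_j\theta .$$
In both cases $\sum_la_{jl}\ge\eta_j\theta$, so $W=\sum_{j,l}a_{jl}\ge\theta$.

Create one point for each $a_{jl}>0$, with mass $q_{jl}=a_{jl}^2/(4W)$. Let $\kappa_j$ be diagonal, with value $\lambda_{jl}'/q_{jl}$ at its own point $(j,l)$ and zero at the points of other kernels. The total mass is at most $1/4$, and $\sum\sqrt{q_{jl}}=\sqrt W/2$. Every sign function has squared $\kappa^\eta$-norm
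$$\sum_{j,l}\frac{q_{jl}}{\eta_j\lambda_{jl}'}\le\sum_{j,l}\frac{q_{jl}}{a_{jl}}=\frac14.$$

*Case (B).* Spread mass $\epsilon=\lambda/(16k)$ uniformly over $kb$ points. Assign the vectors $h_j$ of Lemma 5 to kernels with $\lambda_{j1}'\ge\lambda$, and put
$$\kappa_j(x,x')=(\lambda_{j1}'/\epsilon)\,h_j(x)h_j(x').$$
This kernel has eigenvalue $\lambda_{j1}'$, and its unit ball contains $4\sqrt k\,h_j$. By Lemma 5, $\mathcal F_{\rm con}$ contains twice every sign function. Finally, $\sum_i\sqrt{q_i}=\sqrt{\epsilon kb}\ge\sqrt\theta/4$.

*Completing the spectra.* Spread the remaining mass uniformly over a large finite set $\mathcal X_0$. Take an orthonormal basis of $L_2(\mathcal X_0)$ that includes a constant function, and extend it by zero. For each unused nonzero eigenvalue $\lambda_{jl}$, add $\lambda_{jl}e(x)e(x')$ to $\kappa_j$, with a different basis function $e$ each time. Use the constant function for $\lambda_*$.

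The spectra are now exactly $\boldsymbol\lambda$, and the unit balls have only grown. Since $\lambda_*\ge4$, the indicator of $\mathcal X_0$ lies in $\frac12\mathcal F_{\rm con}$. By convexity, Lemma 4 applies to the partition consisting of $\mathcal X_0$ and the points of $\mathcal X_1$. It has $\Sigma\ge\max\{1,\sqrt\theta/4\}\ge c\sqrt\Psi$.

With probability tending to one, no point has empirical mass above twice its true mass. Each empirical eigenvalue is then at most twice the true one, and (2) gives the last assertion.

*Proof of (b).* Rescale so that $\gamma^2=1/8$. Then all $\lambda_{j1}\ge1$, which forces $\Psi\ge1$. By (2), $\Psi_1(\boldsymbol\lambda)\le\Psi\le8\Psi_1(\boldsymbol\lambda)$. Put $\theta=\Psi_1(\boldsymbol\lambda)/36$. Kernels not specified below are zero. If $\theta<1$, a single point with $\kappa_1=1$ suffices. Otherwise apply Lemma 6.

*Case (A).* For each $j$ with $r_j(\theta)\ge1$, put
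$$n_j=\max\big\{\min\{r_j(\theta),\lceil\theta\rceil\},\ \lceil\theta/(2\lambda_{j1})\rceil\big\}\le2\theta .$$
These numbers sum to at least $\theta$, so we can select a subfamily with sum $N\in[\theta,3\theta]$. Take the uniform distribution on $N$ points. Give each selected kernel its own $n_j$ points, and let it be $N\theta/(2n_j)$ times the identity on them.

Its spectrum consists of $n_j$ eigenvalues $\theta/(2n_j)\le\lambda_{j1}$, with sum $\theta/2$. For $r<n_j$, either $r<r_j(\theta)$ or $r\lambda_{j1}<\theta/2$. In both cases $\sum_{l>r}\lambda_{jl}\ge\theta/2$, so the new spectra are dominated by $\boldsymbol\lambda$.

The weights $\eta_j=n_j/N$ give $\kappa^\eta=(\theta/2)I$. Every $\pm\gamma$-valued function has squared norm $2N\gamma^2/\theta\le1$. There are $N$ points and at most $N$ nonzero kernels, so $D(\Lambda_{\rm con})\le2N$ on every sample.

*Case (B).* Here $\lambda\ge1$, so $k\le2\lambda$ and $N=kb\in[\theta,4\theta]$. Take the uniform distribution on $N$ points and $\kappa_j(x,x')=\lambda h_j(x)h_j(x')$, with $h_j$ assigned as in (a). Since $\sqrt\lambda/(2\sqrt k)\ge\gamma$, Lemma 5 shows that $\mathcal F_{\rm con}$ contains every $\pm\gamma$-valued function. On every sample each of these kernels has the single nonzero eigenvalue $\lambda$. Thus $D(\Lambda_{\rm con})\le2\Psi$ by Theorem 4 and monotonicity.

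In both cases Lemma 4 applies with $\Sigma=\sqrt N$ for all $m\ge N$. □

Lemmas 4 and 5 also show directly that the additive bound stated by Hussain and Shawe-Taylor (2011) fails for any choice of constants. Take $k=b$, $\gamma=1/(2\sqrt k)$, and the $p=100k2^k$ kernels $h_j(x)h_j(x')$, which satisfy $\kappa_j(x,x)=1$. For $m\ge k^2$ the gap is at least $k/(16\sqrt m)$ with probability at least $1/16$, whereas $\ln p+1/\gamma^2=\mathcal O(k)$.

## 7 CONCLUSION

We have shown that the margin complexity of learning a convex combination of kernels, given their spectra, is the three-term sum (1), up to universal constants. The upper bound holds however the kernels are correlated. Its proof extends to arbitrary sets of nonnegative weights, and yields a bound in terms of the effective dimension of the kernel actually learned.

Several limits should be noted. The constants come partly from generic chaining and are not explicit, so earlier bounds may be numerically smaller on small problems. Optimality is proved for convex combinations and refers to the hardest kernels with given spectra. In Theorem 7(a), the sample size needed depends on those spectra. Our bounds have the square-root form and do not replace first-order bounds, such as those of Larsen and Schalburg (2025a,b), when the empirical margin error is near zero. A first-order version of (1), and an extension to signed weights, are natural next steps.
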